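# A SHORT PROOF OF THE ASYMPTOTIC ERROR FORMULA FOR LINEAR DISCRIMINANT ANALYSIS WITH TYLER'S ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Auguin, Morales-Jimenez and McKay showed that, for Gaussian data whose dimension is comparable to the sample size, linear discriminant analysis has the same asymptotic error with the regularized Tyler estimator as with a suitably regularized sample covariance matrix. We give a short, self-contained proof. Tyler's estimator is handled by one deterministic inequality, which bounds its distance to the regularized sample covariance matrix through the leverage scores of the latter. One integration by parts then evaluates both these scores and the classification error. Only three textbook facts about Gaussian variables are quoted. We also identify a non-degeneracy condition left implicit in the original statement and prove that it is necessary.

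*Index Terms*— Tyler's estimator, leverage scores, linear discriminant analysis, deterministic equivalents

## 1. INTRODUCTION

Linear discriminant analysis (LDA) requires an estimate of the covariance matrix shared by the classes. In high dimension, the usual choice is the regularized sample covariance matrix (RSCM). The regularized Tyler estimator [2, 3] is less sensitive to outliers, but it is defined only implicitly. The main theorem of [1] states that the resulting classifier, Tyler-LDA, asymptotically loses nothing on clean data, and gives its error in closed form.

The proof in [1] rests on two substantial results. The first is the spectral-norm equivalence of the two estimators, for which [1] points to the argument of Yang, Couillet and McKay [4], itself an extension of [5]. That argument rewrites the estimator in leave-one-out form, orders the weights, and derives a contradiction along a subsequence from random matrix limits at a perturbed parameter. A separate proposition deals with the dependence created by subtracting the sample mean. Later non-asymptotic analyses [6, 7] state their weight bounds for independent zero-mean samples, and a sequel to [1] treats Maronna's estimators [8]. The second result is the error formula for the RSCM [9, 10], which [10] derives from deterministic equivalents for Gram matrices of mixture models.

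In this work, we prove the theorem without quoting either result. Lemma 1 shows that, for any data set, the two estimators are close if the RSCM has bounded norm and nearly constant leverage scores. Since this lemma is deterministic, centering needs no separate treatment. Lemma 2 obtains the leverage scores and the error of the RSCM together, at a single value of the regularization parameter. The proof of the theorem uses no leave-one-out matrix, subsequence or limiting spectral distribution.

Several ideas are borrowed. Examining the sample with the most extreme weight comes from [11, 5, 4]. Lemma 1 turns this device into an explicit inequality, similar in spirit to the stability bounds for Lewis weights in [12]. Combining integration by parts with a Poincaré-type inequality is the standard Gaussian method of random matrix theory [13].

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $o(\cdot)$ and $O(\cdot)$ for matrices refer to this norm. We write $\preceq$ for the positive semidefinite order and $\Phi$ for the standard normal distribution function. Limits are taken as $n\to\infty$, with $N=N(n)$.

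## 2. DISCRIMINANT ANALYSIS

### 2.1. Model

We observe $n=n_0+n_1$ independent vectors $x_j^{(i)}\sim\mathcal N(\mu_i,\Sigma)$ in $\mathbb R^N$, where $i\in\{0,1\}$, $1\le j\le n_i$ and $\Sigma\succeq0$. Let $\hat x_i$ be the sample mean of class $i$, and put $\mu=\mu_0-\mu_1$ and $m=n-2$. List the scaled residuals $(x_j^{(i)}-\hat x_i)/\sqrt m$ as $y_1,\dots,y_n$. For $\rho\ge0$, the RSCM, its inverse and its *leverage scores* are

$$M=I+\rho\sum_{j=1}^n y_jy_j^T,\qquad Q=M^{-1},\qquad \ell_j=\rho\,y_j^TQy_j .$$

### 2.2. Classification error

When a matrix $H$ stands in for $\Sigma^{-1}$, the error of LDA on class $i$, given the training data, is [1, Eq. (4)]

$$\epsilon_i(H)=\Phi\left(\frac{(-1)^{i+1}G_i(H)+(-1)^i\log(n_1/n_0)}{\sqrt{D(H)}}\right),\tag{1}$$

where

$$G_i(H)=a_i^THb,\quad D(H)=b^TH\Sigma Hb,\quad a_i=\mu_i-\tfrac12(\hat x_0+\hat x_1),\quad b=\hat x_0-\hat x_1 .$$

To describe its limit, define $\delta\ge 0$, $\kappa$, $T$ and $\theta$ by

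$$\delta=\frac1n\operatorname{tr}\Sigma T,\quad T=(I+\kappa\Sigma)^{-1},\quad \kappa=\frac{\rho}{1+\rho\delta},\quad \theta=\frac{\kappa^2}{n}\operatorname{tr}\Sigma^2T^2.\tag{2}$$

Equivalently, $\kappa$ is the nonnegative root of $x+\rho\psi(x)=\rho$, where $\psi(x)=\frac xn\operatorname{tr}\Sigma(I+x\Sigma)^{-1}$. Since $\psi$ is continuous and nondecreasing with $\psi(0)=0$, this root exists, is unique, and satisfies

$$|x-\kappa|\le|x+\rho\psi(x)-\rho|\qquad\text{for all }x\ge0.\tag{3}$$

With $\pi_i=\lim n_i/n$, set

$$\overline G_i=\frac{(-1)^i}{2}\mu^TT\mu-\frac{n\delta}{2}\Big(\frac1{n_0}-\frac1{n_1}\Big),\qquad 
\overline D=\frac{\mu^T\Sigma T^2\mu+\big(\frac1{n_0}+\frac1{n_1}\big)\operatorname{tr}\Sigma^2T^2}{1-\theta},$$

$$\bar\epsilon_i^{\rm RSCM}(\rho)=\Phi\left(\frac{(-1)^{i+1}\overline G_i+(-1)^i\log(\pi_1/\pi_0)}{\sqrt{\overline D}}\right).\tag{4}$$

This is the formula of [1, Lemma 1] with two misprints corrected. The ratio of priors is printed there upside down relative to (1). Also, $\delta$ is printed with $1/N$ in place of $1/n$. The factor $1/n$ is already forced at $\rho=0$, where $\mathbb E\,G_i(I)=\frac{(-1)^i}2\|\mu\|^2-\frac12(\frac1{n_0}-\frac1{n_1})\operatorname{tr}\Sigma$.

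Since $0\preceq\kappa\Sigma T\preceq I$, we have $0\le\theta\le\kappa\delta$. Together with the Cauchy–Schwarz inequality, this gives

$$1-\theta\ge\frac1{1+\rho\delta},\qquad \overline D\ge\frac4n\operatorname{tr}\Sigma^2T^2\ge\frac{4n}{N}\,\delta^2.\tag{5}$$

## 3. TYLER-LDA IN CLEAN DATA

### 3.1. The robust estimator

For $\beta\in(0,1]$, put $\alpha=(1-\beta)N/m$. The regularized Tyler estimator [1, Eq. (7)] is the positive definite solution of

$$\hat C=\beta I+\alpha\sum_{j=1}^n\frac{y_jy_j^T}{y_j^T\hat C^{-1}y_j}.$$

Tyler-LDA uses $\hat H=\beta\hat C^{-1}$, so its error is $\epsilon_i^{\rm Tyler}(\beta)=\epsilon_i(\hat H)$. In terms of $\hat H$, the equation reads

$$\hat H^{-1}=I+\alpha\sum_{j=1}^n\frac{y_jy_j^T}{y_j^T\hat Hy_j}.\tag{6}$$

Our argument applies to every positive definite solution, so uniqueness is not needed. Existence is taken as given in [1], and we verify it at the end of Section 4.

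### 3.2. Asymptotic performance

The assumptions are those of [1].

**Assumption 1.** $c_N=N/n\to c\in(0,\infty)$, and $n_i/n\to\pi_i>0$ for $i\in\{0,1\}$.

**Assumption 2.** $\|\Sigma\|=O(1)$ and $\|\mu\|=O(1)$.

**Theorem 1** (Deterministic equivalent [1]). *Let Assumptions 1–2 hold, let $0<\zeta<\min\{1,c^{-1}\}$, and fix $\beta\in[\zeta+\max\{0,1-c^{-1}\},1]$. Let $\gamma$ be the positive solution of*

$$\frac1N\operatorname{tr}\Sigma\big(\gamma\beta I+(1-\beta)\Sigma\big)^{-1}=1,\tag{7}$$

*and suppose that it is non-degenerate, meaning $\liminf\gamma>0$. Put*

$$\rho_\beta=\frac1{\beta\gamma}\,\frac{1-\beta}{1-(1-\beta)c}.$$

*Then, for $i\in\{0,1\}$,*

$$\epsilon_i^{\rm Tyler}(\beta)-\bar\epsilon_i^{\rm RSCM}(\rho_\beta)\xrightarrow{\rm a.s.}0.$$

**On non-degeneracy.** The condition $\liminf\gamma>0$ is used tacitly in [1], whose proof applies to $\rho_\beta$ a lemma stated for fixed $\rho$, and passes to the limit in a quotient by $\sqrt D$. No weaker condition on $\Sigma$ is possible. Appendix B shows that, for *every* covariance sequence with $\liminf\gamma=0$, the conclusion fails for some means and class sizes allowed by Assumptions 1–2. The condition holds, for example, when $\frac1N\operatorname{tr}\Sigma^{-1}=O(1)$, because Jensen's inequality in (7) gives $\gamma\ge N/\operatorname{tr}\Sigma^{-1}$. The theorem also allows $\Sigma$ to be singular, and its spectrum need not converge.

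## 4. PROOF OF THEOREM 1

The implicit equation (6) is handled by the following lemma, which involves no probability.

**Lemma 1.** *Let $y_1,\dots,y_n$ be any nonzero vectors, let $\alpha,\rho>0$, and let $\hat H\succ0$ solve (6). Then*

$$\|\hat H-Q\|\le\|M\|\,\max_j\Big|\frac{\ell_j}{\alpha}-1\Big|.\tag{8}$$

*Proof.* Put $u_j=\rho\,y_j^T\hat Hy_j/\alpha>0$, $d=\max_j|u_j-1|$ and $s=d/\|M\|$. Equation (6) says that $\hat H^{-1}-I=\rho\sum_jy_jy_j^T/u_j$. Comparing term by term,

$$(1-d)(\hat H^{-1}-I)\preceq M-I\preceq(1+d)(\hat H^{-1}-I).$$

Since $sM\preceq dI$, it follows that $(1-d)\hat H^{-1}\preceq(1-s)M$ and $(1+s)M\preceq(1+d)\hat H^{-1}$. For $A,B\succ0$ and any real $p,q$, simultaneous diagonalization shows that $pA\preceq qB$ is equivalent to $pB^{-1}\preceq qA^{-1}$. Hence

$$(1-d)Q\preceq(1-s)\hat H\preceq\hat H\preceq(1+s)\hat H\preceq(1+d)Q.\tag{9}$$

In particular, $\|\hat H-Q\|\le d\|Q\|\le d$.

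Now choose $j$ with $|u_j-1|=d$, and evaluate (9) at the vector $\sqrt\rho\,y_j$. If $u_j=1+d$, the last inequality gives $(1+s)\alpha\le\ell_j$. If $u_j=1-d$, the first gives $\ell_j\le(1-s)\alpha$. In both cases $d/\|M\|=s\le|\ell_j/\alpha-1|$. ∎

What remains concerns only the explicit matrix $Q$. The next lemma is proved in full in Appendix A.

**Lemma 2.** *Let Assumptions 1–2 hold, and let $\rho\ge0$ be a bounded deterministic sequence. Almost surely, $\|M\|$, $\|a_i\|$ and $\|b\|$ are bounded, and*

$$\max_j|\ell_j-\kappa\delta|\to0,\qquad G_i(Q)-\overline G_i\to0,\qquad D(Q)-\overline D\to0.$$

*Proof of Theorem 1.* We have $\alpha\to\alpha_\infty:=(1-\beta)c\le1-\zeta c$, so $\rho=\rho_\beta$ is bounded. Put $\kappa_\beta=(1-\beta)/(\beta\gamma)=(1-\alpha_\infty)\rho$. Equation (7) becomes

$$\frac1n\operatorname{tr}\Sigma(I+\kappa_\beta\Sigma)^{-1}=c_N\beta\gamma,\qquad\text{whence}\qquad\psi(\kappa_\beta)=(1-\beta)c_N.\tag{10}$$

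By (3), $|\kappa_\beta-\kappa|\le\rho\,|c_N-c|\to0$. Therefore $\delta=c_N\beta\gamma+o(1)$ and $\kappa\delta\to\alpha_\infty$.

If $\beta<1$, then $\alpha_\infty>0$ and the $y_j$ are almost surely nonzero. By Lemma 2, the right side of (8) tends to zero, so $\|\hat H-Q\|\to0$ almost surely. If $\beta=1$, then $\hat H=Q=I$. Since $\|\hat H\|,\|Q\|\le1$,

$$|G_i(\hat H)-G_i(Q)|\le\|a_i\|\,\|b\|\,\|\hat H-Q\|,\qquad|D(\hat H)-D(Q)|\le2\|\Sigma\|\,\|b\|^2\,\|\hat H-Q\|.$$

Lemma 2 now gives $G_i(\hat H)-\overline G_i\to0$ and $D(\hat H)-\overline D\to0$ almost surely. Finally, $\overline G_i$ is bounded, and $\liminf\overline D>0$ by (5) because $\liminf\delta>0$. The difference between (1) and (4) thus tends to zero. ∎

*Remark (existence).* A solution of (6) exists whenever the right side of (8) is at most $1/2$, hence almost surely for all large $n$. Indeed, for $u\in[\frac12,2]^n$, let $H_u^{-1}=I+\rho\sum_jy_jy_j^T/u_j$. With $t=1/\|M\|$, we have $\frac{1+t}2M\preceq H_u^{-1}\preceq(2-t)M$. So the continuous map $u\mapsto(\rho\,y_j^TH_uy_j/\alpha)_j$ sends this cube into itself. Brouwer's theorem gives a fixed point $u$, and $H_u$ solves (6).

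## APPENDIX

### A. Proof of Lemma 2

We use three standard facts. Below, $Z$ is an $N\times n$ matrix of independent $\mathcal N(0,1)$ entries, and $f,g$ are smooth functions whose first derivatives grow at most polynomially.

* **(F1)** [14, Thm. II.13] $\mathbb P(\|Z\|>\sqrt N+\sqrt n+t)\le e^{-t^2/2}$ for $t>0$.
* **(F2)** [15, Thm. 2.2] $\mathbb E|f(Z)-\mathbb Ef(Z)|^6\le15(\pi/2)^6\,\mathbb E\|\nabla f(Z)\|^6$, with the gradient taken in $\mathbb R^{Nn}$.
* **(F3)** (Gaussian integration by parts.) Let $X$ be a centered Gaussian matrix and $V$ an independent copy. If $g(X,V)$ is linear in $V$, then $\mathbb E\,g(X,X)=\mathbb E\,g'(X,V)$. Here and below, a prime denotes the derivative with respect to $X$ in the direction $V$.

Write the vectors $x_j^{(i)}-\mu_i$ as the columns of $\Sigma^{1/2}Z$. Let $1_i\in\mathbb R^n$ be the indicator of class $i$, and let $P$ be the orthogonal projector onto $\{1_0,1_1\}^\perp$, which has rank $m$. Then

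$$X:=\sqrt\rho\,[y_1,\dots,y_n]=\sqrt{\rho/m}\;\Sigma^{1/2}ZP,\qquad e_i:=\hat x_i-\mu_i=\Sigma^{1/2}Z1_i/n_i .$$

By orthogonality, $X$, $e_0$ and $e_1$ are independent, and $e_i\sim\mathcal N(0,\Sigma/n_i)$. Moreover,

$$M=I+XX^T,\qquad a_i=\tfrac12\big((-1)^i\mu-e_0-e_1\big),\qquad b=\mu+e_0-e_1.\tag{11}$$

Each of $X,e_0,e_1$ is linear in $Z$, with norm $O(n^{-1/2})\|Z\|$. By (F1), these norms are almost surely bounded and have bounded moments of every order. This proves the boundedness claims.

**Step 1: concentration.** We have $\|Q\|\le1$, $\|QX\|\le\frac12$ and

$$Q'=-Q(VX^T+XV^T)Q,\tag{12}$$

so $\|Q'\|\le\|V\|$. The same bound holds for the derivative of $(I+X^TX)^{-1}=I-X^TQX$, whose $j$th diagonal entry is $1-\ell_j$. Put $B=\Sigma T$, and let $f$ be any of the $n+5$ variables

$$\ell_1,\dots,\ell_n,\quad G_0(Q),\quad G_1(Q),\quad D(Q),\quad\hat\delta:=\tfrac1m\operatorname{tr}\Sigma Q,\quad\hat\tau:=\tfrac1m\operatorname{tr}B(I-Q).$$

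By the chain rule, $\|\nabla f(Z)\|=O(n^{-1/2})(1+\|e_0\|+\|e_1\|)^2$. Thus (F2) gives $\mathbb E|f-\mathbb Ef|^6=O(n^{-3})$, uniformly in $f$. Markov's inequality, a union bound and the Borel–Cantelli lemma yield $\max_f|f-\mathbb Ef|\to0$ almost surely. It remains to compute expectations.

**Step 2: integration by parts.** Since $\mathbb E\,V_{pj}V_{qk}=\frac\rho m\Sigma_{pq}P_{jk}$, for fixed matrices $R$ of the appropriate sizes we have

$$\mathbb E\,VRV^T=\tfrac\rho m\operatorname{tr}(RP)\,\Sigma,\qquad\mathbb E\,V^TRV=\tfrac\rho m\operatorname{tr}(R\Sigma)\,P,\qquad\mathbb E\,V^TRV^T=\tfrac\rho m PR^T\Sigma.\tag{13}$$

Let $F=I$ or $F=QB$. Since $XX^TQ=I-Q$, applying (F3) to $g=FXV^TQ$ gives

$$\mathbb E[F(I-Q)]=\mathbb E\big[FVV^TQ+FXV^TQ'+F'XV^TQ\big].$$

Average over $V$, using (12), (13) and $XP=X$. The first term gives $\rho F\Sigma Q$. The second gives $-\rho\hat\delta F(I-Q)-\frac\rho mF(I-Q)\Sigma Q$. By Step 1, we may replace $\hat\delta$ by its mean, because it multiplies a uniformly bounded matrix. Hence

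$$(1+\rho\,\mathbb E\hat\delta)\,\mathbb E[F(I-Q)]=\rho\,\mathbb E[F\Sigma Q]+\mathbb E[F'XV^TQ]+o(1).\tag{14}$$

First take $F=I$, and put $k=\rho/(1+\rho\,\mathbb E\hat\delta)$. Then (14) gives $\mathbb EQ=(I+k\Sigma)^{-1}+o(1)$, so that

$$\rho=k+\rho k\,\mathbb E\hat\delta=k+\rho\psi(k)+o(1).$$

By (3), $k-\kappa\to0$, and therefore

$$\mathbb EQ=T+o(1).\tag{15}$$

Next take $F=QB$. By (12) and (13), the average of $F'XV^TQ$ over $V$ is

$$-\rho\hat\tau\,Q\Sigma Q-\tfrac\rho m(I-Q)BQ\Sigma Q.$$

We may again replace $\hat\tau$ by its mean. From (15) and $I-T=\kappa\Sigma T$, we get $\kappa\,\mathbb E\hat\tau=\theta+o(1)$. Dividing (14) by $1+\rho\,\mathbb E\hat\delta$ thus gives

$$\mathbb E[QB]-\mathbb E[QBQ]=\kappa\,\mathbb E[QB\Sigma Q]-\theta\,\mathbb E[Q\Sigma Q]+o(1).$$

Now $B+\kappa B\Sigma=\Sigma$ and $\mathbb E[QB]=\Sigma T^2+o(1)$, while $1-\theta$ is bounded away from zero by (5). Hence

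$$\mathbb E[Q\Sigma Q]=\frac{\Sigma T^2}{1-\theta}+o(1).\tag{16}$$

**Step 3: the three expectations.** By (11) and independence,

$$\mathbb E\,G_i(Q)=\tfrac{(-1)^i}2\mu^T\mathbb E[Q]\mu-\tfrac12\big(\tfrac1{n_0}-\tfrac1{n_1}\big)\operatorname{tr}\Sigma\,\mathbb E[Q],$$

$$\mathbb E\,D(Q)=\mu^T\mathbb E[Q\Sigma Q]\mu+\big(\tfrac1{n_0}+\tfrac1{n_1}\big)\operatorname{tr}\Sigma\,\mathbb E[Q\Sigma Q].$$

By (15) and (16), these equal $\overline G_i+o(1)$ and $\overline D+o(1)$.

For every orthogonal $U$ commuting with $P$, replacing $X$ by $XU$ changes neither $Q$ nor the law of $X$. So $\mathbb E[X^TQX]$ commutes with all such $U$. It also vanishes on $\ker P$, and is therefore a multiple of $P$. Its trace is $\operatorname{tr}(I-\mathbb EQ)$, and $P_{jj}=1-1/n_i$ for $j$ in class $i$. Thus, uniformly in $j$,

$$\mathbb E\,\ell_j=\frac{P_{jj}}m\operatorname{tr}(I-\mathbb EQ)=\kappa\delta+o(1).\qquad∎$$

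### B. Necessity of non-degeneracy

This part is not used in the proof of Theorem 1. It shows that the condition on $\gamma$ excludes only covariance sequences for which the statement is false. One such sequence is $\Sigma=I/n$, for which $\gamma=1/n$.

**Proposition 1.** *Let $N/n\to c$, let $\beta$ be as in Theorem 1, and let $\sigma=\sup_n\|\Sigma\|<\infty$. If the positive solution of (7) has $\liminf\gamma=0$, then the conclusion of Theorem 1 fails for $\mu=0$ and some class sizes with $\pi_0=\pi_1=\frac12$.*

*Proof.* Restrict to a subsequence on which $\gamma\to0$. All bounds on $\hat H$ below hold for every solution of (6). We claim that $q_i:=e_i^T\hat He_i\to0$ in probability, for any class sizes satisfying Assumption 1. For $\beta=1$, this follows from $\mathbb Eq_i=N\gamma/n_i$.

For $\beta<1$, fix a constant $\rho>0$, and let $Q,\ell_j,u_j,\kappa,\delta$ correspond to it. Since $\kappa_\beta=(1-\beta)/(\beta\gamma)\to\infty$, eventually $\kappa\le\rho\le\kappa_\beta$. Comparing eigenvalue by eigenvalue and using (10),

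$$\kappa\delta\le\psi(\rho)\le\frac{\sigma+1/\kappa_\beta}{\sigma+1/\rho}\,\psi(\kappa_\beta)\longrightarrow\frac{\sigma}{\sigma+1/\rho}\,\alpha_\infty<\alpha_\infty .$$

By Lemma 2, almost surely $\max_j\ell_j<\alpha$ for all large $n$. If the largest $u_j$ were at least $1$, then $\hat H^{-1}\succeq M/u_j$, which would give $\alpha\le\ell_j$. Hence all $u_j<1$, and $\hat H\preceq Q$. Moreover, by (15), for large $n$,

$$\mathbb E\,e_i^TQe_i=\frac{\delta}{\pi_i}+o(1),\qquad\rho\delta=\frac{\kappa\delta}{1-\kappa\delta}\le\frac{\alpha_\infty}{1-\alpha_\infty}.$$

Since $\rho$ can be arbitrarily large, the claim follows.

For $\mu=0$, we have $G_0(\hat H)=(q_1-q_0)/2$ and $D(\hat H)\le2\sigma(q_0+q_1)$. Take $n_1=\lceil(\frac12+\frac1r)n\rceil$ with a fixed integer $r\ge3$. Then (1) gives $\epsilon_0^{\rm Tyler}(\beta)\to1$ in probability. By a diagonal argument, this remains true when $r=r(n)\to\infty$ slowly enough, in which case $\pi_0=\pi_1=\frac12$. On the other hand, (5) at $\rho=\rho_\beta$ gives

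$$\frac{|\overline G_0|}{\sqrt{\overline D}}\le\frac{\sqrt{c_N}}4\,\Big|\frac n{n_0}-\frac n{n_1}\Big|\to0,$$

so $\bar\epsilon_0^{\rm RSCM}(\rho_\beta)\to\frac12$. ∎

## References

[1] N. Auguin, D. Morales-Jimenez, and M. R. McKay, "Robust linear discriminant analysis using Tyler's estimator: Asymptotic performance characterization," in *Proc. IEEE ICASSP*, 2019.

[2] Y. Abramovich and N. K. Spencer, "Diagonally loaded normalised sample matrix inversion (LNSMI) for outlier-resistant adaptive filtering," in *Proc. IEEE ICASSP*, 2007.

[3] F. Pascal, Y. Chitour, and Y. Quek, "Generalized robust shrinkage estimator and its application to STAP detection problem," *IEEE Trans. Signal Process.*, vol. 62, no. 21, pp. 5640–5651, 2014.

[4] L. Yang, R. Couillet, and M. R. McKay, "A robust statistics approach to minimum variance portfolio optimization," *IEEE Trans. Signal Process.*, vol. 63, no. 24, pp. 6684–6697, 2015.

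[5] R. Couillet and M. R. McKay, "Large dimensional analysis and optimization of robust shrinkage covariance matrix estimators," *J. Multivar. Anal.*, vol. 131, pp. 99–120, 2014.

[6] J. Goes, G. Lerman, and B. Nadler, "Robust sparse covariance estimation by thresholding Tyler's M-estimator," *Ann. Stat.*, vol. 48, no. 1, 2020.

[7] E. Romanov, G. Kur, and B. Nadler, "Tyler's and Maronna's M-estimators: Non-asymptotic concentration results," arXiv:2206.10167, 2022.

[8] N. Auguin, D. Morales-Jimenez, and M. R. McKay, "Large-dimensional characterization of robust linear discriminant analysis," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[9] A. Zollanvari and E. R. Dougherty, "Generalized consistent error estimator of linear discriminant analysis," *IEEE Trans. Signal Process.*, vol. 63, no. 11, pp. 2804–2814, 2015.

[10] K. Elkhalil, A. Kammoun, R. Couillet, T. Y. Al-Naffouri, and M.-S. Alouini, "A large dimensional study of regularized discriminant analysis," arXiv:1711.00382, 2017.

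[11] R. Couillet, F. Pascal, and J. W. Silverstein, "The random matrix regime of Maronna's M-estimator with elliptically distributed samples," arXiv:1311.7034, 2013.

[12] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," arXiv:1412.0588, 2014.

[13] L. Pastur and M. Shcherbina, *Eigenvalue Distribution of Large Random Matrices*, American Mathematical Society, 2011.

[14] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, North-Holland, 2001, pp. 317–366.

[15] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206, Springer, 1986, pp. 167–241.
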